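\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{The Capacity of Gaussian and Discrete Latent Variable Representations for Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

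\begin{document}
\maketitle

\begin{abstract}
The latent variable representation (LV-Rep) uses the conditional law $p(z|s,a)$ of a latent variable as a linear feature for reinforcement learning. Its theory does not fix the form of this law, while its implementations use Gaussian or discrete vectors. We determine what these choices cost. We measure the cost by the Shannon capacity of $p(z|s,a)$, whose exponential is a lower bound on the number of latent states, the rank, and the squared normalization constant in the existing guarantees. An MDP with $d$ latent states has a representation of capacity at most $\ln d$. At any fixed total variation error $\eps$, Gaussian representations need capacity $\Theta(d/\ln^2 d)$ in the worst case, even with arbitrary dimension, covariance and decoder. They need $\widetilde\Theta(\sqrt d)$ just to represent value functions with bounded weights. Independent bits need $(1+o(1))\ln(1/\eps)\ln d$. The main tool is a resampling lemma: the law of any $d$-valued function of an unknown Gaussian vector can be estimated from $O(\ln^2 d)$ samples of the vector, in any dimension.
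\end{abstract}

\section{Introduction}\label{sec:intro}

Reinforcement learning (RL) in large state spaces depends on features in which value functions are simple. Linear Markov decision processes (MDPs) supply such features by factorizing the transition operator, and the factors can be learned during exploration \citep{agarwal2020,uehara2022}. \citet{ren2023} observed that a latent variable model $(s,a)\to z\to s'$ is such a factorization, with the prior $p(z|s,a)$ as the feature. Their latent variable representation (LV-Rep) is trained with the evidence lower bound (ELBO). Its sample complexity depends on a normalization constant $C$ and a kernel spectrum, so the latent space may be infinite.

An implementation has to choose a family for $p(z|s,a)$. \citet{ren2023} test two. LV-Rep-C is Gaussian. LV-Rep-D uses a discrete latent model from the literature on world models, where the usual choice is a vector of independent categorical variables \citep{hafner2021}. The two variants perform comparably in their experiments.

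Expressiveness alone does not distinguish these families. Either can copy $(s,a)$ into $z$ and leave the transition to the decoder. Such a representation, however, keeps none of the structure that the analysis uses. What matters is whether a family can be accurate while keeping the representation small. We therefore ask:
\begin{center}
\emph{If an MDP has $d$ latent states, how large must a {\bf Gaussian} or a {\bf factorized discrete} LV-Rep of it be?}
\end{center}
We measure size by the Shannon capacity of the channel from $(s,a)$ to $z$. Capacity does not depend on coordinates, base measure or kernel. A lower bound on it is thus a lower bound on $C$ under all of these choices at once.

We find that the two families are exponentially far apart (Table~\ref{tab:main}). Our contributions are as follows.
\begin{itemize}
\item We construct Gaussian and binary representations for every MDP with $d$ latent states, and we prove a dimension-free resampling lemma for Gaussian vectors (Section~\ref{sec:method}).
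\item We show that the worst-case capacity of a Gaussian LV-Rep is $\Theta(d/\ln^2d)$, and $\widetilde\Theta(\sqrt d)$ when only value functions are needed. Hence the constant $C$ of an accurate Gaussian model can be forced to be $\exp(\Omega(d/\ln^2 d))$ (Section~\ref{sec:analysis}).
\item We determine the worst-case capacity of independent discrete variables, including the leading constant. We also show that their advantage disappears if the class probabilities are bounded below by a constant (Section~\ref{sec:analysis}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Worst-case capacity, in nats, over MDPs with $d$ latent states, for a fixed error $\eps\le 1/8$ and $d\to\infty$. The last column takes $B=1$ in Definition~\ref{def:acc}.}\label{tab:main}
\smallskip
\begin{tabular}{lll}
\toprule
Family of $p(z|s,a)$ & Transitions & Value functions only\\
\midrule
Unrestricted & $\le\ln d$ & $\le \ln d$\\
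Independent categorical, $d^{o(1)}$ classes each & $(1+o(1))\ln(1/\eps)\ln d$ & $O(\ln d)$\\
Independent categorical, probabilities $\ge\tau$ & $\Omega(\tau d/\ln d)$ & $\Omega(\tau\sqrt d/\ln d)$\\
Gaussian, any dimension and covariance & $\Theta(d/\ln^2d)$ & $\widetilde\Theta(\sqrt d)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

This section recalls LV-Rep and defines capacity. The classical results that we use are collected in Appendix~\ref{app:back}. For a distribution $p$ and a function $f$, we write $pf=\int f\,dp$.

\subsection{Latent Variable Representation}

Consider a discounted MDP with states $\cS$, finitely many actions $\cA$, reward $r$, discount $\gamma$ and transition operator $T$. We abbreviate $x=(s,a)$ and $T_x=T(\cdot|s,a)$. An LV-Rep consists of a \emph{prior} $p_x=p(\cdot|x)$ on a space $\cZ$ and a \emph{decoder} $p(s'|z)$. The decoder does not see $x$. If their composition is $T$, then
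\[
Q^\pi(x)=r(x)+\gamma\,p_xw^\pi,\qquad w^\pi(z)=\E[V^\pi(s')\mid z],
\]
so $Q^\pi-r$ is linear in $p_x$. The MDP has \emph{$d$ latent states} if it has an exact LV-Rep on $[d]=\{1,\dots,d\}$, that is, $T_x=\sum_{y\in[d]}t_x(y)\,e_y$ for distributions $t_x$ on $[d]$ and $e_y$ on $\cS$.

\begin{definition}[Accuracy]\label{def:acc}
A prior $p$ is an \emph{$\eps$-model} if, for some decoder, the resulting law of $s'$ is within total variation distance $\eps$ of $T_x$ for every $x$. It is an \emph{$(\eps,B)$-critic} if for every $V:\cS\to[-1,1]$ there is $w_V:\cZ\to[-B,B]$ with $|p_xw_V-T_xV|\le\eps$ for every $x$.
\end{definition}

An $\eps$-model is a $(2\eps,1)$-critic. A critic needs no decoder, and $w_V$ may depend on $V$ in any way. It is natural to require all $V$, since each $V$ is a value function for the reward $V(s)-\gamma T_xV$.

We call $p$ \emph{Gaussian} if $p_x=\cN(m(x),\Sigma(x))$ on $\R^n$, with any $n$ and any means and positive semidefinite covariances. We call it \emph{$K$-categorical} if $\cZ=[K]^n$ and each $p_x$ is a product distribution. A categorical prior has \emph{floor} $\tau$ if each class of each coordinate has probability at least $\tau$ under each $p_x$.

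\subsection{Capacity}

\begin{definition}[Capacity]
The capacity of $p$ is $\capa(p)=\sup I(X;Z)$, where $X$ ranges over finitely supported random state-action pairs and $Z\sim p_X$.
\end{definition}

One can read $e^{\capa(p)}$ as an effective number of latent states. It is dominated by the usual complexity measures.

\begin{lemma}[Capacity and Other Complexity Measures]\label{lem:cap}
\leavevmode
\begin{itemize}
\item[(a)] If $p_x\le\kappa\nu$ for a distribution $\nu$ and all $x$, then $\capa(p)\le\ln\kappa$. In particular, $\capa(p)\le\ln|\cZ|$.
\item[(b)] If the $p_x$ span a space of dimension $\beta$, then $\capa(p)\le\ln\beta$.
\item[(c)] Suppose that the $p_x$ have densities with $\|p_x\|_{L_2(\mu)}\le1$ for some measure $\mu$, and that $\|\E[g(s')|z=\cdot]\|_{L_2(\mu)}\le C$ whenever $\|g\|_\infty\le1$. Then $\capa(p)\le2\ln C$.
\end{itemize}
\end{lemma}

Condition (a) is pushforward coverability \citep{amortila2024} of the latent variable. Assumptions 2 and 3 of \citet{ren2023} imply condition (c) for every kernel, because they impose the same two bounds in a stronger norm.

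\section{Gaussian and Discrete Codes for Latent States}\label{sec:method}

To represent an MDP with $d$ latent states, it suffices to encode each distribution $t=t_x$ on $[d]$ so that a fixed decoder can draw $y$ approximately from $t$. The decoder then draws $s'\sim e_y$. We give three codes, followed by the procedure that proves them optimal or nearly so.

\paragraph{The Binary Code.} For a nonnegative vector $t'$ with sum less than one, define the hazards
\begin{equation}\label{eq:hazard}
h_y=\frac{t'(y)}{1-\sum_{i<y}t'(i)}.
\end{equation}
Draw independent bits with means $h_y$. Output the position of the first $1$, or the last position if there is none. The first $1$ is at $y$ with probability $t'(y)$. This is the familiar stick-breaking construction \citep[e.g.][]{linderman2015}. With $t'=(1-\eps)t$, the expected number of ones is at most $\ln(1/\eps)$, and each costs about $\ln d$ nats.

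\paragraph{The Variance Code.} A Gaussian can produce a rare bit through its tail. Let
\begin{equation}\label{eq:varcode}
z_y\sim\cN(0,\sigma_y^2I_2),\qquad \sigma_y^2=\frac{\ln d}{\ln(1/h_y)},
\end{equation}
independently over $y$. Then $\|z_y\|^2>2\ln d$ with probability $h_y$, and we decode as before. For $h_y$ of order $1/d$, the variance differs from $1$ by $O(1/\ln d)$. Each of the $d$ blocks therefore costs $O(1/\ln^2d)$ nats, whether or not its bit is on.

\paragraph{The Mean Code.} If only values are needed, take $z\sim\cN(t,\sigma^2I_d)$ and let $w_V(z)$ be $\sum_y z_y\,e_yV$ clipped to $[-B,B]$. The noise level $\sigma$ can be nearly $\eps B/\sqrt d$.

\subsection{Resampling a Latent Variable}\label{sec:resample}

Let $W=(Z^1,\dots,Z^N)$ be independent draws from $p_x$. They carry at most $N\capa(p)$ nats about $x$. If $z$ is the true latent state, then $W$ reveals only $N$ samples of $t_x$. If $z$ is Gaussian or has independent coordinates, then $W$ can be recombined into many new draws, each of which has law exactly $p_x$. Algorithm~\ref{alg:resample} does this without knowing $p_x$. Its Gaussian branch is a rescaled wild bootstrap \citep{wu1986}, and its categorical branch is the product-form estimator \citep{kuntz2022}.

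\begin{algorithm}[t]
\caption{Resampling a Latent Variable}\label{alg:resample}
\begin{algorithmic}[1]
\State \textbf{Input:} samples $W=(Z^1,\dots,Z^N)$.
\State \textbf{Gaussian case} ($N$ even): draw independent uniform signs $\xi_1,\dots,\xi_{N/2}$ and set
\[
Z=\frac1N\sum_{j=1}^NZ^j+\frac{\sqrt{N-1}}{N}\sum_{i=1}^{N/2}\xi_i\,(Z^{2i-1}-Z^{2i}).
\]
\State \textbf{Categorical case:} for each coordinate $i$, draw $j_i\in[N]$ uniformly and independently, and set $Z_i=Z_i^{j_i}$.
\State \textbf{Return} $\hat p_W$, the conditional law of $Z$ given $W$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Gaussian Resampling]\label{lem:gauss}
Let $p$ be any Gaussian distribution and let $W\sim p^{\otimes N}$, with $N$ even. Let $f$ take values in $[0,1]$, and put $\alpha=pf$. Then $\E\,\hat p_Wf=\alpha$. If $L\ge1$, $\alpha\ge e^{-L}$ and $N\ge64L^2$, then
\[
\Var(\hat p_Wf)\le100\,\alpha^2L^2/N .
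\]
\end{lemma}

An event of probability $1/d$ is thus estimated to small \emph{relative} error from $O(\ln^2d)$ samples, although it typically occurs in none of them. Applying this to each outcome of a decoder recovers its whole output distribution. So a Gaussian latent variable that yields one sample from $t_x$ must also carry an $\Omega(1/\ln^2d)$ fraction of a description of $t_x$.

\section{Theoretical Analysis}\label{sec:analysis}

All worst-case lower bounds use a single finite MDP. Throughout, $d\ge3$ and $c>0$ denotes an absolute constant.

\begin{definition}[Subset MDP]
The MDP $\cM_d$ has one action. Its states are pairs $(y,x)$ with $y\in[d]$ and $\emptyset\ne x\subseteq[d]$. From $(y,x)$ it moves to $(y',x')$, where $y'$ is uniform on $x$ and $x'$ is an independent uniform nonempty subset.
\end{definition}

The variable $y'$ shows that $\cM_d$ has $d$ latent states. We identify the set $x$ with the state $(1,x)$.

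\begin{theorem}[Gaussian Models]\label{thm:model}
Fix $\eps\in(0,1)$. Every MDP with $d$ latent states has a Gaussian $\eps$-model with diagonal covariance and capacity $O_\eps(d/\ln^2d)$. If $d\ge80/(1-\eps)^2$, every Gaussian $\eps$-model of $\cM_d$ satisfies
\[
\capa(p)\ge c\,(1-\eps)^3\,\frac{d}{\ln^2d}.
\]
\end{theorem}

\begin{theorem}[Gaussian Critics]\label{thm:critic}
Let $0<\eps\le1/8$ and $1\le B\le\sqrt d/81$. Every MDP with $d$ latent states has a Gaussian $(\eps,B)$-critic with fixed isotropic covariance and capacity at most $3\sqrt{2d\ln d\,\ln(eB)}/(\eps B)+\ln d$. Every Gaussian $(\eps,B)$-critic of $\cM_d$ satisfies
\[
\capa(p)\ge c\,\frac{\sqrt d}{B\ln^2d}.
\]
\end{theorem}

The obstruction is not special to $\cM_d$. Every Gaussian model of small capacity predicts discrete quantities as a hard clustering would.

\begin{theorem}[Gaussian Models Are Hard Aggregations]\label{thm:agg}
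Take a Gaussian prior $p$, any decoder, and any partition of $\cS$ into $d$ cells. For each $\delta\in(0,1)$, there is a set of at most
\[
4\exp\!\big(O(\delta^{-2}\ln^2(d/\delta))\,\capa(p)\big)
\]
state-action pairs with the following property. For every $x$, the model's law of the next cell is within total variation distance $\delta$ of its law at some pair in the set.
\end{theorem}

\begin{remark}
A clustering into $m$ groups is a degenerate Gaussian prior of capacity at most $\ln m$. Theorem~\ref{thm:agg} says that Gaussian noise saves at most a factor $O_\delta(\ln^2d)$ over clustering. In a block MDP there are few distinct laws $T_x$, so Gaussians are efficient. They become expensive when the mixtures $t_x$ fill the simplex.
\end{remark}

\begin{theorem}[Discrete Models]\label{thm:disc}
Fix $\eps\in(0,1)$ and let $\lambda=\ln(1/\eps)$.
\begin{itemize}
\item[(a)] Every MDP with $d$ latent states has an $\eps$-model with $d$ independent bits and capacity at most $\lambda\ln(d/\eps)+1$.
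\item[(b)] If $2\le K\le d/\ln^{15}d$, every $K$-categorical $\eps$-model of $\cM_d$, with any number of coordinates, satisfies
\[
\capa(p)\ge(\lambda-o(1))\ln\frac{d}{K\ln^{15}d}.
\]
The term $o(1)$ depends only on $\eps$ and $d$, and vanishes as $d\to\infty$.
\item[(c)] For categorical priors with floor $\tau>0$, the lower bounds of Theorems~\ref{thm:model} and~\ref{thm:critic} hold with $\ln^2d$ replaced by $\tau^{-1}\ln d$.
\end{itemize}
\end{theorem}

\begin{remark}
Parts (a) and (b) match when $K=d^{o(1)}$. Part (c) shows that discreteness alone does not explain the advantage, which requires classes of very small probability. Mixing each categorical variable with a fixed amount of the uniform distribution, as in \citet{hafner2023}, removes the advantage for fixed $K$ and large $d$.
\end{remark}

The binary code is compatible with variational learning. Moreover, no exact representation of a finite MDP has much smaller capacity than the best binary one.

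\begin{proposition}[Exact Inference and Universality]\label{prop:univ}
Let $\cS$ be finite, $\eps\in(0,1)$ and $\lambda=\ln(1/\eps)$.
\begin{itemize}
\item[(a)] If $T$ has rank at most $d$, it has a binary $\eps$-model of capacity at most $\lambda\ln(d/\eps)+1$ whose posteriors $p(z|x,s')$ are product distributions. Its optimal mean-field ELBO therefore equals its log-likelihood.
\item[(b)] If $p^*$ is any exact LV-Rep of $T$ and $\lambda'>\lambda$, then $T$ has a binary $\eps$-model of capacity at most $\lambda'\capa(p^*)$.
\end{itemize}
\end{proposition}

By Theorem~\ref{thm:disc}(b), part (b) fails for every $\lambda'<\lambda$. We finally combine the lower bounds with Lemma~\ref{lem:cap}(c).

\begin{corollary}[Normalization Constants]\label{cor:C}
Fix $\eps\in(0,1)$. Suppose an $\eps$-model of $\cM_d$ satisfies the normalization conditions of Lemma~\ref{lem:cap}(c). If it is Gaussian, then $C\ge\exp(\Omega_\eps(d/\ln^2d))$. If it is $K$-categorical with $K=d^{o(1)}$, then $C\ge d^{\frac12\ln(1/\eps)-o(1)}$.
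\end{corollary}

\begin{remark}
The episode bounds of \citet{ren2023} grow at least linearly in $C$. For neither family can they be made polynomial in $d$ and $1/\eps$ by a choice of kernel, network or variational family. Their analysis takes $\cZ$ compact. Mapping a Gaussian into a bounded set by a fixed invertible transformation leaves its capacity unchanged, so the conclusion still applies.
\end{remark}

\begin{remark}
These are bounds on representations, and the constants are not optimized. They are not lower bounds on the number of episodes needed by every algorithm, since low-rank MDPs are learnable with polynomially many episodes. Our upper bounds control capacity and do not bound $C$. The lower bounds also use the defining feature of LV-Rep, that $x$ reaches the decoder or critic only through $z$. They do not apply to a decoder that receives a deterministic recurrent state as well.
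\end{remark}

\section{Related Work}\label{sec:related}

The closest separation is due to \citet{agarwal2020}, who show that the number of latent states can be exponential in the rank of an MDP. Their latent distribution is unrestricted. \citet{ren2023} argue that cardinality may be the wrong measure and replace it by norm conditions. We start from an MDP with few latent states and show that the norm conditions become exponentially large for the Gaussian family. \citet{gao2025} survey this line of work and give an analysis through kernel mean embeddings, to which Corollary~\ref{cor:C} does not directly apply. \citet{huang2026} obtain near-optimal sample complexity for low-rank MDPs, given a realizable class of rank-$d$ models. Their result does not address which parametric families provide such a class.

Categorical latent variables outperform continuous ones in the world-model experiments of \citet{hafner2021} and \citet{meyer2023}, and \citet{friede2023} compare their inductive biases for disentanglement. For variational autoencoders, \citet{dai2019} prove that Gaussian models can recover general data distributions, and \citet{shekhovtsov2022} characterize exponential-family models with a tight ELBO. We are not aware of an earlier capacity separation between Gaussian and discrete priors, or of earlier sharp bounds for either family.

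Minimizing the information in $z$ subject to a Markov chain $x\to z\to s'$ is the subject of common information and channel simulation \citep{wyner1975,harsha2010,li2018}. There the encoder may randomize arbitrarily, whereas we fix the form of its randomness. Proposition~\ref{prop:univ}(b) borrows the idea of Poissonization from \citet{li2018}.

Bounding the noise stability of small sets by hypercontractivity is a standard method \citep{kahn1988,odonnell2014}. \citet{barnes2020} prove an infinitesimal relative of Lemma~\ref{lem:gauss}: a $d$-valued statistic retains Fisher information of trace $O(\ln d)$ for sub-Gaussian scores and $O(\ln^2d)$ for sub-exponential scores. Our lemma is global and holds uniformly over unknown means and covariances. Sample amplification \citep{axelrod2020} asks for new samples that are jointly close to independent, which is a much stronger demand than ours. The extremal choice of a subset in the proof of Theorem~\ref{thm:critic} is in the spirit of density-restoring arguments in communication complexity \citep{goos2017}.

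\section{Conclusion}

For MDPs with $d$ latent states, independent bits increase the capacity of LV-Rep by a factor $\ln(1/\eps)$, while Gaussian priors raise it from $\ln d$ to order $d/\ln^2d$. Both rates are sharp at fixed accuracy, and an exponential gap remains when only value functions are represented. The exact logarithmic factor in Theorem~\ref{thm:critic} is left open, as is the optimal dependence on $\eps$ in Theorem~\ref{thm:model}.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2020)]{agarwal2020} A.~Agarwal, S.~Kakade, A.~Krishnamurthy, and W.~Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. \emph{NeurIPS}, 2020.
\bibitem[Amortila et~al.(2024)]{amortila2024} P.~Amortila, D.~J. Foster, and A.~Krishnamurthy. Scalable online exploration via coverability. \emph{ICML}, 2024.
\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch2008} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
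\bibitem[Axelrod et~al.(2020)]{axelrod2020} B.~Axelrod, S.~Garg, V.~Sharan, and G.~Valiant. Sample amplification: Increasing dataset size even when learning is impossible. \emph{ICML}, 2020.
\bibitem[Barnes et~al.(2020)]{barnes2020} L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 2020.
\bibitem[Dai and Wipf(2019)]{dai2019} B.~Dai and D.~Wipf. Diagnosing and enhancing VAE models. \emph{ICLR}, 2019.
\bibitem[Friede et~al.(2023)]{friede2023} D.~Friede, C.~Reimers, H.~Stuckenschmidt, and M.~Niepert. Learning disentangled discrete representations. arXiv:2307.14151, 2023.
\bibitem[Gao et~al.(2025)]{gao2025} C.~Gao, H.~Sun, N.~Li, D.~Schuurmans, and B.~Dai. Spectral representation-based reinforcement learning. arXiv:2512.15036, 2025.
\bibitem[G\"o\"os et~al.(2017)]{goos2017} M.~G\"o\"os, T.~Pitassi, and T.~Watson. Query-to-communication lifting for BPP. \emph{FOCS}, 2017.
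\bibitem[Hafner et~al.(2021)]{hafner2021} D.~Hafner, T.~Lillicrap, M.~Norouzi, and J.~Ba. Mastering Atari with discrete world models. \emph{ICLR}, 2021.
\bibitem[Hafner et~al.(2023)]{hafner2023} D.~Hafner, J.~Pasukonis, J.~Ba, and T.~Lillicrap. Mastering diverse domains through world models. arXiv:2301.04104, 2023.
\bibitem[Harsha et~al.(2010)]{harsha2010} P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan. The communication complexity of correlation. \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem[Huang and Cheng(2026)]{huang2026} R.~Huang and J.~Cheng. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975, 2026.
\bibitem[Kahn et~al.(1988)]{kahn1988} J.~Kahn, G.~Kalai, and N.~Linial. The influence of variables on Boolean functions. \emph{FOCS}, 1988.
\bibitem[Kuntz et~al.(2022)]{kuntz2022} J.~Kuntz, F.~R. Crucinio, and A.~M. Johansen. Product-form estimators: Exploiting independence to scale up Monte Carlo. \emph{Statistics and Computing}, 2022.
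\bibitem[Li and El~Gamal(2018)]{li2018} C.~T. Li and A.~El~Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem[Linderman et~al.(2015)]{linderman2015} S.~Linderman, M.~Johnson, and R.~Adams. Dependent multinomial models made easy: Stick-breaking with the P\'olya-gamma augmentation. \emph{NeurIPS}, 2015.
\bibitem[Meyer et~al.(2023)]{meyer2023} E.~Meyer, A.~White, and M.~C. Machado. Harnessing discrete representations for continual reinforcement learning. arXiv:2312.01203, 2023.
\bibitem[Nelson(1973)]{nelson1973} E.~Nelson. The free Markoff field. \emph{J. Funct. Anal.}, 1973.
\bibitem[O'Donnell(2014)]{odonnell2014} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Pisier(1981)]{pisier1981} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1981.
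\bibitem[Ren et~al.(2023)]{ren2023} T.~Ren, C.~Xiao, T.~Zhang, N.~Li, Z.~Wang, S.~Sanghavi, D.~Schuurmans, and B.~Dai. Latent variable representation for reinforcement learning. \emph{ICLR}, 2023. arXiv:2212.08765.
\bibitem[Shekhovtsov et~al.(2022)]{shekhovtsov2022} A.~Shekhovtsov, D.~Schlesinger, and B.~Flach. VAE approximation error: ELBO and exponential families. \emph{ICLR}, 2022.
\bibitem[Uehara et~al.(2022)]{uehara2022} M.~Uehara, X.~Zhang, and W.~Sun. Representation learning for online and offline RL in low-rank MDPs. \emph{ICLR}, 2022.
\bibitem[Wu(1986)]{wu1986} C.~F.~J. Wu. Jackknife, bootstrap and other resampling methods in regression analysis. \emph{Ann. Statist.}, 1986.
\bibitem[Wyner(1975)]{wyner1975} A.~D. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inf. Theory}, 1975.
\end{thebibliography}

\appendix

\section{Technical Backgrounds}\label{app:back}

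\paragraph{Information.} For every distribution $\nu$, and for draws $Z^1,\dots,Z^N$ from $p_X$ that are independent given $X$,
\begin{equation}\label{eq:info}
\capa(p)\le\sup_x\KL(p_x\|\nu),\qquad I(X;Z^1,\dots,Z^N)\le N\capa(p).
\end{equation}
The Donsker--Varadhan inequality states that $I(X;W)\ge\E\,\Phi(X,W)-\ln\E_\otimes e^{\Phi(X,W)}$ for bounded $\Phi$, where $\E_\otimes$ uses the product of the marginals. Fano's inequality gives $I(X;W)\ge\frac12\ln m-\ln2$ if $X$ is uniform on $m$ points and can be guessed from $W$ with probability at least $1/2$.

\paragraph{Gaussian Space.} Let $G,G'$ be jointly Gaussian standard vectors with $\E\,G'G^\top=\rho I$. The Hermite expansion of a bounded function $f$ gives
\[
S_f(\rho):=\E f(G)f(G')=\sum_{j\ge0}a_j\rho^j,\qquad a_j\ge0,\quad a_0=(\E f)^2,\quad \rho\in[-1,1].
\]
Hypercontractivity \citep{nelson1973} states that $S_f(\rho)\le\|f\|_{1+\rho}^2$ for $\rho\in[0,1]$. See also \citet[Chapter 11]{odonnell2014}.

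\paragraph{Product Spaces.} A function on a finite product probability space has an orthogonal Efron--Stein decomposition $f=\sum_Sf^{=S}$, with $f^{=\emptyset}=\E f$ and $f^{=\{i\}}=\E[f|Z_i]-\E f$. Suppose $Z'$ keeps each coordinate of $Z$ independently with probability $\theta$, and redraws it otherwise. Then
\begin{equation}\label{eq:es}
\E f(Z)f(Z')=\sum_S\theta^{|S|}\|f^{=S}\|_2^2 .
\end{equation}
Suppose that each outcome of each coordinate has probability at least $\tau$, that $b>2$, and that $\theta\le\tau^{1-2/b}/(b-1)$. The general hypercontractivity theorem then bounds \eqref{eq:es} by $\|f\|_{b/(b-1)}^2$ \citep[Chapters 8 and 10]{odonnell2014}.

\section{Main Proof}

\subsection{Proof for the Complexity Measures}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Part (a) follows from \eqref{eq:info}. For (b), fix finitely many $x$ and choose among the corresponding $p_x$ a basis of their span with maximum volume. This is a barycentric spanner \citep{awerbuch2008}. By Cramer's rule, each of these $p_x$ has coefficients in $[-1,1]$. Hence $p_x\le\beta\nu$, where $\nu$ is the average of the basis, and (a) applies.

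For (c), the choice $g=1$ gives $\mu(\cZ)\le C^2$. With $\nu=\mu/\mu(\cZ)$, Jensen's inequality gives
\[
\KL(p_x\|\nu)\le\ln\big(\mu(\cZ)\|p_x\|_{L_2(\mu)}^2\big)\le2\ln C.\qedhere
\]
\end{proof}

\subsection{Proof for the Upper Bounds}

The hazards \eqref{eq:hazard} satisfy $\prod_y(1-h_y)=1-\sum_yt'(y)$, so
\begin{equation}\label{eq:sumh}
\sum_yh_y\le-\ln\Big(1-\sum_yt'(y)\Big).
\end{equation}
If $t'\ge(1-\eps)t$, the output law of the stick-breaking decoder dominates $(1-\eps)t$. It is then within total variation distance $\eps$ of $t$.

\begin{proof}[Proof of Theorem~\ref{thm:disc}(a) and Proposition~\ref{prop:univ}(a)]
Suppose that the distributions $t_x$ on a finite ordered set satisfy $t_x\le d\nu$ for a distribution $\nu$. Discard points with $\nu_y=0$, and use the binary code with $t'=(1-\eps)t_x$. Then $\sum_yh_y\le\lambda$ and $h_y\le d\nu_y/\eps$. The divergence of the code from independent bits with means $\nu_y/(1+\nu_y)$ is
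\[
\sum_y\Big[h_y\ln\frac{h_y}{\nu_y}+(1-h_y)\ln(1-h_y)+\ln(1+\nu_y)\Big]\le\lambda\ln\frac d\eps+1 .
\]
For Theorem~\ref{thm:disc}(a), apply this on $[d]$ with $\nu$ uniform. For Proposition~\ref{prop:univ}(a), apply it on $\cS$ with $t_x=T_x$, taking $\nu$ from the proof of Lemma~\ref{lem:cap}(b). In this case $s'$ is the output of the stick-breaking decoder. Each output value is an event that fixes some bits and leaves the others free. Conditioning on it preserves independence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:univ}(b)]
Draw a Poisson number of independent samples from $T_x$, with mean $\lambda'$. Give each sample an independent uniform label in $[m]$. Let the bit $z_{s',j}$ record whether some sample equals $s'$ and has label $j$. These bits are independent by Poisson thinning.

The decoder returns the state of an active bit with the smallest label, and acts arbitrarily on ties or if no bit is active. Given that there is at least one sample and all labels are distinct, its output has law $T_x$. This event fails with probability at most $e^{-\lambda'}+\lambda'^2/(2m)$, which is at most $\eps$ for large $m$. The number of samples and the labels are independent of $X$. Conditioning on them and using data processing gives $I(X;Z)\le\lambda'I(X;S')\le\lambda'\capa(p^*)$, where $S'\sim T_X$.
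\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:model}]
Use the variance code \eqref{eq:varcode} with $t'(y)=(1-\eps)t_x(y)+\eps/(2d)$. This is an $\eps$-model. Put $\ell=\ln(2/\eps)$. Then $\eps/(2d)\le h_y\le1-\eps/2$, and $\sum_yh_y\le\ell$ by \eqref{eq:sumh}. The divergence of block $y$ from $\cN(0,I_2)$ is $\sigma_y^2-1-\ln\sigma_y^2$.

Write $a=\ln(dh_y)/\ln d$, so that $\sigma_y^2=1/(1-a)$. If $h_y\le d^{-1/2}$, then $a\le1/2$, and the divergence is
\[
\frac a{1-a}+\ln(1-a)\le\frac{a^2}{1-a}\le\frac{2\ln^2(dh_y)}{\ln^2d}\le\frac{2(\ell^2+dh_y)}{\ln^2d}.
\]
The last step uses $dh_y\ge\eps/2$ and $\ln^2u\le u$ for $u\ge1$. At most $\ell\sqrt d$ blocks have $h_y>d^{-1/2}$. Each of them has $\sigma_y^2\ge1$ and contributes at most $\sigma_y^2\le2\eps^{-1}\ln d$. By \eqref{eq:info},
\[
\capa(p)\le\frac{2(\ell^2+\ell)\,d}{\ln^2d}+\frac{2\ell\sqrt d\,\ln d}{\eps}=O_\eps\Big(\frac d{\ln^2d}\Big).\qedhere
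\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:critic}]
Use the mean code with $\sigma=\omega/\sqrt d$ and $\omega=\eps B/(3\sqrt{\ln(eB)})$. Before clipping, $w_V(z)$ is Gaussian with mean $T_xV\in[-1,1]$ and standard deviation at most $\omega$. For a standard normal $G$, clipping changes the mean by at most
\[
\E\big(\omega|G|-(B-1)\big)_+\le\omega\exp\big(-(B-1)^2/(2\omega^2)\big).
\]
This is at most $\omega\le\eps$ when $B\le2$, and at most $\omega/B\le\eps$ when $B\ge2$.

To bound the capacity we use Maurey's argument \citep{pisier1981}. The empirical distribution of $j$ samples from $t_x$ has expected squared Euclidean error at most $1/j$. So at most $d^j$ points cover the simplex at radius $j^{-1/2}$. Let $\nu$ be the uniform mixture of the Gaussians with covariance $\sigma^2I$ centered at these points. Then $\KL(p_x\|\nu)\le j\ln d+d/(2j\omega^2)$. The choice $j=\lceil\omega^{-1}\sqrt{d/(2\ln d)}\,\rceil$ gives $\capa(p)\le\omega^{-1}\sqrt{2d\ln d}+\ln d$.
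\end{proof}

\subsection{Proof for the Resampling Step}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Write $Z^j=m+\Sigma^{1/2}G^j$ with independent standard Gaussian vectors $G^j$. The output of Algorithm~\ref{alg:resample} is $\sum_ju_j(\xi)Z^j$, where $\sum_ju_j=1$ and $\sum_ju_j^2=1$. It therefore equals $m+\Sigma^{1/2}G_\xi$, where $G_\xi=\sum_ju_j(\xi)G^j$ is standard Gaussian for each fixed $\xi$. This proves unbiasedness. After composing $f$ with $g\mapsto m+\Sigma^{1/2}g$, we may assume that $p$ is standard.

Let $\xi'$ be an independent copy of $\xi$. Given the signs, $G_\xi$ and $G_{\xi'}$ are jointly Gaussian with cross-covariance $\rho I$, where
\[
\rho=\langle u(\xi),u(\xi')\rangle=\frac1N+\Big(1-\frac1N\Big)\zeta,\qquad\zeta=\frac2N\sum_{i=1}^{N/2}\xi_i\xi_i'.
\]
Thus $\E(\hat p_Wf)^2=\E\,S_f(\rho)$. Since $\E\rho=1/N$,
\begin{equation}\label{eq:var}
\Var(\hat p_Wf)=\frac{a_1}N+\E\sum_{j\ge2}a_j\rho^j .
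\end{equation}
For $v\in[0,1]$, hypercontractivity and $0\le f\le1$ give
\[
S_f(v)\le\alpha^{2/(1+v)}\le\alpha^2e^{2vL}.
\]
Taking $v=1/L$ gives $a_1\le e^2L\alpha^2$. Taking $v=\max\{|\rho|,1/L\}$ gives
\[
\sum_{j\ge2}a_j|\rho|^j\le(\rho/v)^2S_f(v)\le e^2\alpha^2L^2\rho^2e^{2|\rho|L}.
\]

Let $Y=\sqrt N|\rho|$. Since $N\ge64L^2$, we have $2|\rho|L\le Y/4$ and $Y\le1/8+\sqrt N|\zeta|$. Hoeffding's lemma gives $\E e^{\theta\sqrt N|\zeta|}\le2e^{\theta^2}$. Using $Y^2\le e^Y$, we obtain
\[
N\,\E\big[\rho^2e^{2|\rho|L}\big]\le\E e^{5Y/4}\le2e^{5/32+25/16}\le12 .
\]
Substituting into \eqref{eq:var} bounds the variance by $13e^2\alpha^2L^2/N\le100\alpha^2L^2/N$.
\end{proof}

In the categorical case, consider two draws from $\hat p_W$ that are independent given $W$. In each coordinate they use the same sample with probability $1/N$, independently across coordinates. By \eqref{eq:es},
\begin{equation}\label{eq:prod}
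\E\,\hat p_Wf=pf,\qquad\E(\hat p_Wf)^2=\sum_SN^{-|S|}\|f^{=S}\|_2^2 .
\end{equation}

\begin{lemma}[Detection of Rare Events]\label{lem:detect}
Let $N=2\lceil800\ln^2d\rceil$ for a Gaussian prior, and $N=\lceil40\tau^{-1}\ln d\rceil$ for a categorical prior with floor $\tau$. Let $W\sim p_x^{\otimes N}$. If $f$ takes values in $[0,1]$ and $\alpha=p_xf\ge1/d$, then $\hat p_Wf\ge\alpha/2$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, it suffices to show that the variance is at most $\alpha^2/16$. In the Gaussian case this is Lemma~\ref{lem:gauss} with $L=\ln d$. In the categorical case put $b=1+\tau N>2$. Then $1/N\le\tau^{1-2/b}/(b-1)$, so hypercontractivity bounds the second moment in \eqref{eq:prod} by $\alpha^{2-2/b}\le e^{1/20}\alpha^2\le\frac{17}{16}\alpha^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agg}]
Let $D_y(z)$ be the probability that the decoder outputs a state in cell $y$. Put $\bar t_x(y)=p_xD_y$ and $\hat t(y)=\hat p_WD_y$. Let $L=\ln(8d/\delta)$ and $N=2\lceil800L^2/\delta^2\rceil$. Apply Lemma~\ref{lem:gauss} to the cells with $\bar t_x(y)\ge e^{-L}$. For the other cells, use $\E|\hat t(y)-\bar t_x(y)|\le2\bar t_x(y)$. This gives
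\[
\E\|\hat t-\bar t_x\|_1\le10L/\sqrt N+2de^{-L}\le\delta/2 .
\]
Take $m$ state-action pairs whose laws $\bar t_x$ are pairwise more than $2\delta$ apart in $\ell_1$, and let $X$ be uniform on them. By Markov's inequality, the law nearest to $\hat t$ identifies $X$ with probability at least $1/2$. Fano's inequality and \eqref{eq:info} give $m\le4\exp(2N\capa(p))$. A maximal such family is the required set.
\end{proof}

\subsection{Proof for the Gaussian Lower Bounds}

\paragraph{Notation.} In this subsection and the next, $X$ is a uniform $k$-subset of $[d]$, and $W$ consists of $N$ draws from $p_X$ that are independent given $X$. For an $\eps$-model of $\cM_d$, let $D_y(z)$ be the probability that the decoded state has first component $y$. Then $\sum_yD_y=1$. The total variation guarantee implies, for every $k$-subset $x$,
\begin{equation}\label{eq:overlap}
\sum_{y\in x}\min\{p_xD_y,1/k\}\ge1-\eps .
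\end{equation}

The next two proofs use the form of the prior only through Lemma~\ref{lem:detect}, from which we take $N$. They therefore also prove Theorem~\ref{thm:disc}(c).

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:model}]
Put $\delta=1-\eps$ and $k=\lfloor\delta^2d/80\rfloor\ge1$. By \eqref{eq:overlap}, at least $\delta k/2$ elements $y\in x$ satisfy $p_xD_y\ge\delta/(2k)\ge1/d$. The list
\[
\cL(W)=\{y:\hat p_WD_y\ge\delta/(4k)\}
\]
has at most $M=4k/\delta$ elements. Lemma~\ref{lem:detect} gives $\E|\cL(W)\cap X|\ge3\delta k/8$. By Lemma~\ref{lem:list}(a) with $\theta=e^2$,
\[
N\capa(p)\ge I(X;W)\ge\frac{3\delta k}4-\frac{4e^2k^2}{\delta d}\ge\Big(\frac34-\frac{e^2}{20}\Big)\delta k\ge\frac{3\delta k}8 .
\]
Since $k\ge\delta^2d/160$, the claim follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:critic}]
Put $k=\lfloor\sqrt d/(81B)\rfloor\ge1$. Regard each $V\in\{-1,1\}^d$ as a function of the first component of the state. For $P\subseteq[d]$, let $\E_P$ denote expectation over a uniform $V$ conditioned on $V_y=1$ for all $y\in P$. For $y\notin P$, define
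\[
\phi_{P,y}(z)=\E_P[V_y\,w_V(z)].
\]
These functions will play the role of a decoder. The $V_y$ with $y\notin P$ are orthonormal under $\E_P$, so Bessel's inequality gives $\sum_{y\notin P}\phi_{P,y}(z)^2\le B^2$ for every $z$. By Jensen's inequality, the list
\[
\cL(W,P)=\{y\notin P:\hat p_W|\phi_{P,y}|\ge1/(4k)\}
\]
has at most $M=16B^2k^2$ elements.

Fix a $k$-subset $x$. For $P\subseteq x$, put $F(P)=\E_P[p_xw_V]$. Since $\E_P[T_xV]=|P|/k$, we have $|F(P)-|P|/k|\le\eps$. Choose $P\subseteq x$ to minimize $F(P)-|P|/(2k)$. Comparing with the empty set gives $|P|/(2k)-\eps\le\eps$, so $|P|\le k/2$.

For $y\in x\setminus P$, the law of $V$ under $\E_{P\cup\{y\}}$ has density $1+V_y$ with respect to its law under $\E_P$. By minimality,
\[
p_x\phi_{P,y}=F(P\cup\{y\})-F(P)\ge\frac1{2k}.
\]
The function $|\phi_{P,y}|/B$ takes values in $[0,1]$ and has mean at least $1/(2kB)\ge1/d$. The set $P$ depends on $x$ but not on $W$. Hence Lemma~\ref{lem:detect} gives $\E[\,|\cL(W,P)\cap x|\mid X=x]\ge3k/8$.

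Our choice of $k$ ensures $e^6M\le6455B^2k^2\le d-k$. Lemma~\ref{lem:list}(b) with $\theta=e^6$ now yields
\[
N\capa(p)\ge I(X;W)\ge6\cdot\frac{3k}8-k\ln3\ge k\ge\frac{\sqrt d}{162B}.\qedhere
\]
\end{proof}

\subsection{Proof for the Discrete Lower Bound}

We call a class of a coordinate a pointer if it predicts an element of $x$ by itself. If the decoder relies on pointers, independence forces about $\ln(1/\eps)$ of them per draw, since otherwise there would too often be none. If it does not rely on them, resampling reveals far more than $N$ elements of $x$.

\begin{proof}[Proof of Theorem~\ref{thm:disc}(b)]
Fix $\delta\in(0,1-\eps)$, and let $d$ be large in terms of $\eps$ and $\delta$. Set
\[
L=\ln d,\qquad\eta=L^{-2},\qquad N=\lceil L^3\rceil,\qquad M=\lceil L^6\rceil,\qquad k=K\lceil L^8\rceil .
\]
Given $W$, draw $M$ independent samples from the distribution $y\mapsto\hat p_WD_y$, and let $\cL$ be the set of their values. We will prove that, uniformly over $k$-subsets $x$,
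\begin{equation}\label{eq:goal}
\E[\,|\cL\cap x|\mid X=x]\ge(1-o(1))\,N\ln\frac1{\eps+\delta}.
\end{equation}

\emph{Pointers.} Fix $x$, and take all probabilities conditionally on $X=x$. For $y\in x$, multiply $D_y$ by a constant in $[0,1]$ to obtain a function $f_y$ with mean $\alpha_y=\min\{p_xD_y,1/k\}$. Then $\sum_{y\in x}f_y\le1$, and $\sum_{y\in x}\alpha_y\ge1-\eps$ by \eqref{eq:overlap}.

A \emph{symbol} is an event $u=\{Z_i=b\}$ of probability $p_u>0$. It \emph{points to} $y\in x$ if $\E[f_y|u]\ge\eta$. In that case $\E[f_y|u]/\alpha_y\ge\eta k\ge e^2$. The function $\psi$ of Lemma~\ref{lem:entropy} satisfies $\psi(v)\ge v$ for $v\ge e^2$, so that lemma gives
\begin{equation}\label{eq:pointer}
\sum_{u\text{ pointing to }y}p_u\le\frac{\alpha_y\ln(1/\alpha_y)}{\eta}\le\frac{L^3}k .
\end{equation}
In particular, the pointers on any one coordinate have total probability at most $KL^3/k\le L^{-5}$.

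Assign each pointer to one element that it points to. Let $\Lambda_y$ be the sum of the probabilities of the pointers assigned to $y$, and put $\Lambda=\sum_y\Lambda_y$. Let $\mathcal E$ be the event that no pointer occurs in $Z\sim p_x$. Independence and the inequality $1-v\ge e^{-v/(1-v)}$ give
\begin{equation}\label{eq:void}
p_x(\mathcal E)\ge\exp\big(-\Lambda/(1-L^{-5})\big).
\end{equation}

\emph{Case 1: $p_x(\mathcal E)\le\eps+\delta$.} By \eqref{eq:void}, $\Lambda\ge(1-L^{-5})\ln\frac1{\eps+\delta}$. Let $u=\{Z_i=b\}$ be assigned to $y$, and let $f_y^u$ be $f_y$ with coordinate $i$ frozen at $b$. Its mean is at least $\eta$, and \eqref{eq:prod} gives $\Var(\hat p_Wf_y^u)\le p_xf_y^u/N$. So the event $G_u=\{\hat p_Wf_y^u\ge\eta/2\}$ has probability at least $1-4/(N\eta)\ge1-4/L$.

For $j\in[N]$, let $A_{u,j}=\{Z_i^j=b\}$. This event is independent of $G_u$, which does not involve coordinate $i$. On $A_{u,j}\cap G_u$ we have $\hat p_WD_y\ge\eta/(2N)$. Any two distinct events $A_{u,j}$ are independent or disjoint. Bonferroni's inequality, applied over all $j$ and all $u$ assigned to $y$, gives
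\[
\Pr\Big(\hat p_WD_y\ge\frac\eta{2N}\Big)\ge N\Lambda_y\Big(1-\frac4L\Big)-(N\Lambda_y)^2=(1-o(1))N\Lambda_y ,
\]
because $N\Lambda_y\le2L^{-2}$ by \eqref{eq:pointer}. On this event, $y\in\cL$ with conditional probability at least $1-e^{-M\eta/(2N)}\ge1-e^{-L/4}$. Summing over $y\in x$ proves \eqref{eq:goal}.

\emph{Case 2: $p_x(\mathcal E)>\eps+\delta$.} Put $g_y=f_y\mathbf 1_{\mathcal E}$ and $\beta_y=p_xg_y\le1/k\le\eta$. Then
\[
\sum_{y\in x}\beta_y\ge1-\eps-p_x(\mathcal E^c)\ge\delta .
\]
Every symbol satisfies $\E[g_y|u]\le\eta$. Indeed, this expectation is zero for a pointer, and it is at most $\E[f_y|u]<\eta$ otherwise. By the second part of Lemma~\ref{lem:entropy},
\[
\sum_{y\in x}\sum_i\|g_y^{=\{i\}}\|_2^2\le2\eta\sum_{y\in x}\beta_y\ln(1/\beta_y)\le2\eta\ln k\le\frac2L .
\]
Split \eqref{eq:prod} according to $|S|=0$, $|S|=1$ and $|S|\ge2$. Since $\sum_y\|g_y\|_2^2\le1$,
\[
\E\sum_{y\in x}(\hat p_Wg_y)^2\le\frac1k+\frac2{LN}+\frac1{N^2}\le4L^{-4}.
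\]
Let $M'=\lfloor\delta L^4/4\rfloor\le M$. We have $\hat p_WD_y\ge\hat p_Wg_y$, and $1-(1-v)^{M'}\ge M'v-M'^2v^2/2$ on $[0,1]$. Therefore
\[
\E|\cL\cap x|\ge M'\delta-2M'^2L^{-4}\ge M'\delta/2 .
\]
This is of order $\delta^2L^4$, while $N=O(L^3)$. So \eqref{eq:goal} holds in this case too.

\emph{Conclusion.} We have $Mk\le2KL^{14}\le d$. Apply Lemma~\ref{lem:list}(a) to the observation $\cL$, with $\theta=d/(Mk)$. Together with data processing, this gives
\[
N\capa(p)\ge I(X;\cL)\ge(1-o(1))\,N\ln\frac1{\eps+\delta}\cdot\Big(\ln\frac d{KL^{15}}+\ln\frac L2\Big)-1 .
\]
For large $d$, the term containing $\ln(L/2)$ exceeds $1$. Divide by $N$. All error terms are uniform in $K$ and in the prior, and $\delta>0$ was arbitrarily small, so the theorem follows.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Information from Lists]\label{lem:list}
Let $X$ be a uniform $k$-subset of $[d]$ with $k<d$, let $W$ be any random variable, and let $\theta\ge1$.
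\begin{itemize}
\item[(a)] If $\cL(W)\subseteq[d]$ has at most $M$ elements, then
\[
I(X;W)\ge\ln\theta\cdot\E|\cL(W)\cap X|-\theta Mk/d .
\]
\item[(b)] If $\cL(W,P)\subseteq[d]\setminus P$ has at most $M$ elements for every $P$, then
\[
I(X;W)\ge\ln\theta\cdot\E\max_{P\subseteq X}|\cL(W,P)\cap X|-k\ln\Big(2+\frac{\theta M}{d-k}\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
By the Donsker--Varadhan inequality, it suffices to bound the corresponding exponential moments when $X$ and $W$ are independent. For (a), a fixed set $S$ lies in $X$ with probability at most $(k/d)^{|S|}$. Hence
\[
\E_\otimes\theta^{|\cL\cap X|}\le\E\sum_{S\subseteq\cL}(\theta k/d)^{|S|}\le e^{\theta Mk/d}.
\]

For (b), list the elements of $X$ in uniformly random order as $X_1,\dots,X_k$, and write $X_J=\{X_j:j\in J\}$. Then
\[
\max_{P\subseteq X}\theta^{|\cL(W,P)\cap X|}\le\sum_{J,S}\theta^{|S|}\,\mathbf 1\{X_S\subseteq\cL(W,X_J)\},
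\]
where $J$ and $S$ range over disjoint subsets of $[k]$. Condition on $W$ and $X_J$, and expose the elements indexed by $S$ one at a time. Each is uniform on at least $d-k$ points, so the event has probability at most $(M/(d-k))^{|S|}$. Summing over $J$ and $S$ gives $(2+\theta M/(d-k))^k$.
\end{proof}

\begin{lemma}[Influence of Single Symbols]\label{lem:entropy}
Let $p$ be a product distribution on a finite space, and let $f$ take values in $[0,1]$ with mean $\alpha>0$. For each event $u=\{Z_i=b\}$ of probability $p_u>0$, put $v_u=\E[f|u]/\alpha$. Let $\psi(v)=v\ln v-v+1\ge0$. Then
\[
\sum_up_u\psi(v_u)\le\ln(1/\alpha).
\]
If also $\E[f|u]\le\eta$ for all $u$, then $\sum_i\|f^{=\{i\}}\|_2^2\le2\eta\alpha\ln(1/\alpha)$.
\end{lemma}

\begin{proof}
Let $q$ have density $f/\alpha$ with respect to $p$. The first sum equals $\sum_i\KL(q_i\|p_i)$, where $q_i$ and $p_i$ are the marginals. Since $p$ is a product, subadditivity of entropy bounds this by $\KL(q\|p)\le\ln(1/\alpha)$.

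For the second claim, note that $\psi(1)=\psi'(1)=0$ and $\psi''(v)=1/v$. Hence $(v-1)^2\le2\max\{1,v\}\psi(v)$. The hypothesis implies $\max\{1,v_u\}\le\eta/\alpha$, so
\[
\sum_i\|f^{=\{i\}}\|_2^2=\alpha^2\sum_up_u(v_u-1)^2\le2\eta\alpha\sum_up_u\psi(v_u)\le2\eta\alpha\ln(1/\alpha).\qedhere
\]
\end{proof}

\end{document}
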